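# How Many Kernels Does Adversarial Training Need? The Exact Price of Adaptive Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training with feature-space perturbations regularizes kernel regression without using the signal-to-noise ratio, and it extends to several kernels. We ask how close it can come to the minimax risk when $D$ kernels and their radii are designed freely before the responses are seen. For Sobolev classes of smoothness $s>1/2$ and unknown signal-to-noise ratio, we prove that the best achievable ratio to the minimax risk has order
$$n^{\kappa_D(s)},\qquad \kappa_D(s)=\frac{2s(2s-1)}{(2s+1)^2\,\big(2(s+1)D+2s-1\big)},$$
with constants independent of $n$ and $D$. In particular, minimax adaptation requires order $\log n$ kernels. The lower bound covers arbitrary kernel matrices, which need not commute. It is attained by band-limited kernels whose eigenvalues decay with exponent $(4s+1)/(2s+2)$. For $s<1/2$, a single kernel suffices. The same dichotomy holds for unknown smoothness and for the group-Lasso form of multiple kernel learning.

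## 1 Introduction

Adversarial training fits a model to the least favorable modification of each sample. Ribeiro et al. (2025) let the adversary act on the features of a reproducing kernel Hilbert space (RKHS). With spaces $\mathcal H_1,\dots,\mathcal H_D$, feature maps $\phi_i$ and radii $\delta_i>0$, their multiple kernel estimator solves
$$\min_{f_i\in\mathcal H_i}\ \frac1n\sum_{\nu=1}^n\ \max_{\|d_i\|_{\mathcal H_i}\le\delta_i}\Big(y_\nu-\sum_{i=1}^D\langle f_i,\phi_i(x_\nu)+d_i\rangle\Big)^2. \tag{1}$$

The appeal of (1) is that it can be used without tuning. For one kernel and $\delta\propto n^{-1/2}$, they prove an error bound with leading term $\sigma R/\sqrt n$, although the method knows neither the noise level $\sigma$ nor the norm $R$ of the target. Their experiments also suggest adaptation to smoothness.

This bound is slower than the minimax rate of a Sobolev class. One could try to close the gap with a better kernel, or by giving the adversary more kernels. We therefore ask: *how much adaptivity can $D$ kernels provide?*

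**Our contributions** answer this question up to constant factors. We:

- **Determine the price of adaptation for every $D$:** for $s>1/2$ it has order $n^{\kappa_D(s)}$ (Theorem 1). The main step is a lower bound over all choices of $D$ kernels and radii.
- **Construct optimal adversaries:** they split the spectrum into $D$ bands and use, within each band, a kernel rougher than the Sobolev kernel of the class.
- **Locate a transition at $s=1/2$:** below it one kernel is minimax adaptive (Theorem 2), while above it order $\log n$ kernels are necessary.
- **Extend the result to unknown smoothness:** order $\log n$ kernels remain necessary even when $\sigma$ and $R$ are known (Theorem 3).

## 2 Background

**Adversarial multiple kernel learning.** The sum $\sum_i\langle f_i,d_i\rangle$ ranges over a symmetric interval. Hence, as in Ribeiro et al. (2025, Section 6), problem (1) equals
$$\min_{f_i\in\mathcal H_i}\ \frac1n\sum_{\nu=1}^n\Big(\Big|y_\nu-\sum_if_i(x_\nu)\Big|+\sum_i\delta_i\|f_i\|_{\mathcal H_i}\Big)^2. \tag{2}$$
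We write $\hat f=\sum_i\hat f_i$. All bounds hold for any measurable choice of minimizer.

**Fixed-design regression.** The inputs are fixed and distinct, and we identify a function with its vector of values. We observe $y=f^*+\sigma\xi$ with $\xi\sim N(0,I_n)$. The excess risk is $\|\hat f-f^*\|^2/n$, where $\|\cdot\|$ is the Euclidean norm.

**Sobolev classes.** Fix an orthonormal basis $e_1,\dots,e_n$ of $\mathbb R^n$, such as the discrete Fourier basis. Write $v_j=\langle v,e_j\rangle$ and $V_k=\operatorname{span}\{e_j:j\le k\}$, and let
$$\mathcal F_s(R)=\Big\{f:\ \tfrac1n\textstyle\sum_jj^{2s}f_j^2\le R^2\Big\}.$$
This is the RKHS ball of the kernel matrix $n\sum_jj^{-2s}e_je_j^\top$, whose trace is $O(n)$ exactly when $s>1/2$. The minimax excess risk has order
$$\psi=\sigma^2h/n,\qquad h=(nR^2/\sigma^2)^{1/(2s+1)},$$
whenever $1\le h\le n$ (see Tsybakov, 2009). In terms of the effective dimension $h$, the vector $\theta=f^*/\sigma$ ranges over
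$$\Theta_s(h)=\Big\{\theta:\ \textstyle\sum_j(j/h)^{2s}\theta_j^2\le h\Big\}.$$

**Notation.** The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the smoothness parameters. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, with $\lambda_j=0$ for $j>n$.

## 3 Problem formulation

A *$D$-kernel adversary* consists of positive semidefinite kernel matrices $K_1,\dots,K_D$ and radii $\delta_1,\dots,\delta_D$. It may depend on $n$, the design, the basis and $s$, but not on $y$, $\sigma$ or $R$. The *price of adaptation* is
$$\mathsf P_D(n,s)=\inf_{\text{adversaries}}\ \ \sup_{n^{-1/2}\le R/\sigma\le1}\ \ \sup_{f^*\in\mathcal F_s(R)}\ \frac{\mathbb E\|\hat f-f^*\|^2/n}{\psi}.$$
The minimizers of (2) scale with $y$. We therefore set $\sigma=1$ and write $\hat\theta$ for $\hat f$.

**Relation to a projection problem.** Let $\mu_0=\sqrt{2/\pi}$, and define
$$A_i=\frac{K_i}{(n\mu_0\delta_i)^2},\qquad \mathcal C=\{r:\ r^\top A_ir\le1,\ i=1,\dots,D\}.$$
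Every tuple of positive semidefinite matrices $A_i$ arises in this way. Let $P_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. The estimator $\theta^\circ=y-P_{\mathcal C}(y)$ has error
$$\Delta(\theta,\xi)=\theta^\circ-\theta=\xi-P_{\mathcal C}(\theta+\xi).$$
Both $P_{\mathcal C}$ and $I-P_{\mathcal C}$ are nonexpansive, so $\Delta$ is 1-Lipschitz in each argument. The next result, proved in Appendix A, transfers bounds between $\theta^\circ$ and $\hat\theta$.

**Proposition 1 (Reduction).** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$ and every adversary:*

*(a) if $\|\theta\|^2\le n/100$, then $\operatorname{median}\|\Delta\|^2\le C(1+\mathbb E\|\hat\theta-\theta\|^2)$;*

*(b) if $\|\theta\|^2\le n$ and $\operatorname{rank}\sum_iK_i\le n/8$, then $\mathbb E\|\hat\theta-\theta\|^2\le C(1+\mathbb E\|\Delta\|^2)$.*

## 4 Generalization bounds

For $s>1/2$, define
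$$\gamma=\frac{s(2s-1)}{(2s+1)(s+1)}\in(0,1),\qquad \eta_D(s)=\Big(1+\frac1{2s}+\frac D\gamma\Big)^{-1}.$$
The exponent in the abstract is $\kappa_D(s)=\eta_D(s)/(2s+1)$.

### 4.1 Unknown signal-to-noise ratio

**Theorem 1 (Exact price).** *For every $s>1/2$, uniformly over $n\ge1$ and $D\ge1$,*
$$\mathsf P_D(n,s)\asymp n^{\kappa_D(s)}.$$
*In particular, $\mathsf P_{D_n}(n,s)$ stays bounded if and only if $\liminf D_n/\log n>0$.*

Table 1 compares this exponent with the one implied by the bound $\sigma R/\sqrt n$, which is $(2s-1)/(4s+2)$.

**Table 1:** Exponent of $n$ in the ratio to the minimax risk.

| $s$ | Bound $\sigma R/\sqrt n$ | Best single kernel | Best $D$ kernels |
|---|---|---|---|
| 1 | $1/6$ | $2/45$ | $2/(36D+9)$ |
| 2 | $3/10$ | $4/75$ | $4/(50D+25)$ |
| 3 | $5/14$ | $30/637$ | $30/(392D+245)$ |

**Theorem 2 (Rough targets).** *Let $0<s_0\le s_1<1/2$. For each $n$ there is a one-kernel adversary with expected excess risk at most $C\psi$ on $\mathcal F_s(R)$, simultaneously for all $s\in[s_0,s_1]$ and $n^{-1/2}\le R/\sigma\le1$. Hence $\mathsf P_1(n,s)\asymp1$ for $0<s<1/2$.*

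### 4.2 Unknown smoothness

Define $\mathsf P_D(n,[s_0,s_1])$ like $\mathsf P_D(n,s)$, but with $R=\sigma=1$ known and the supremum taken over an unknown $s\in[s_0,s_1]$.

**Theorem 3 (Unknown smoothness).** *Let $1/2<s_0<s_1$ and $\alpha=\frac1{2s_0+1}-\frac1{2s_1+1}$. Uniformly over $n$ and $D$,*
$$n^{\alpha\,\eta_D(s_0)}\ \lesssim\ \mathsf P_D(n,[s_0,s_1])\ \lesssim\ n^{\alpha\,\eta_D(s_1)}.$$
*Again the price stays bounded if and only if $\liminf D_n/\log n>0$.*

### 4.3 Bounds for intersections of ellipsoids

The theorems follow from two statements about $\Delta$. The upper bound holds on the enlarged class
$$\mathcal U_s(h)=\Big\{\theta:\ \textstyle\sum_j\min(1,j/h)^{2s}\theta_j^2\le h\Big\}.$$
The lower bound uses only the band-limited signals
$$\mathcal T_s(h)=\bigcup_{1\le k\le h}\{\theta\in V_k:\ \|\theta\|\le\tau_k(h)\},\qquad \tau_k(h)=h^{s+1/2}k^{-s},$$
where $k$ is an integer. These definitions give
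$$\mathcal T_{s_0}(h)\subset\Theta_s(h)\subset\mathcal U_{s_1}(h)\qquad\text{for }s_0\le s\le s_1. \tag{3}$$

**Proposition 2 (Upper bound).** *Let $1\le h_0\le h_1\le n$. There are $A_1,\dots,A_D$ with ranges in $V_{h_1}$ such that, for all $h\in[h_0,h_1]$ and $\theta\in\mathcal U_s(h)$:*

*(a) $\mathbb E\|\Delta\|^2\lesssim(h_1/h_0)^{\eta_D(s)}\,h$, if $s>1/2$;*

*(b) $\mathbb E\|\Delta\|^2\lesssim h$, if $0<s<1/2$ and $D=1$.*

**Proposition 3 (Lower bound).** *Let $s>1/2$, $1\le h_0\le h_1\le n$ and $\Lambda\ge1$. Let $A_1,\dots,A_D$ be any positive semidefinite matrices. Suppose that $\operatorname{median}\|\Delta\|^2\le\Lambda h$ for all $h\in[h_0,h_1]$ and $\theta\in\mathcal T_s(h)$. Then $\Lambda\gtrsim(h_1/h_0)^{\eta_D(s)}$.*

The proofs are in Appendices B and C.

*Proof of Theorems 1–3.* Every price is at least a constant by the minimax lower bound, and at most $n$ by using zero kernels. So we may assume that $n$ is large.

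For the upper bounds, combine (3), Proposition 2 and Proposition 1(b) with the following choices:

- Theorem 1: exponent $s$, $h_0=1$ and $h_1=n^{1/(2s+1)}$.
- Theorem 2: exponent $s_1$, $h_0=1$ and $h_1=n^{1/(2s_0+1)}$.
- Theorem 3: exponent $s_1$, $h_0=n^{1/(2s_1+1)}$ and $h_1=n^{1/(2s_0+1)}$.

In each case $h_1\le n/8$ and $\|\theta\|^2\le n$.

For the lower bounds, combine (3), Proposition 1(a) and Proposition 3, keeping the same $h_0$. For Theorem 1, use exponent $s$ and $h_1=(n/100)^{1/(2s+1)}$. For Theorem 3, use exponent $s_0$ and $h_1=(n/100)^{1/(2s_0+1)}$; each $h\in[h_0,h_1]$ then equals $n^{1/(2s+1)}$ for some $s\in[s_0,s_1]$. In both cases all test signals satisfy $\|\theta\|^2\le n/100$. ∎

### 4.4 Additional analysis and comments

**Why the threshold is $1/2$.** Consider a signal in a fixed direction with amplitude $t$. Minimax adaptation allows a squared error of order $t^{2/(2s+1)}$. By convexity, doubling $t$ increases the residual along that direction by at most the squared error divided by $t$. These increments are summable exactly when $s>1/2$. In that case $\mathcal C$ must have a nearly flat face at every frequency, and Appendix C shows that well-separated frequencies need different ellipsoids.

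**The group Lasso.** The estimator $\theta^\circ$ is the fit obtained by minimizing $\|y-\sum_if_i\|^2+\sum_i2n\mu_0\delta_i\|f_i\|_{\mathcal H_i}$. Propositions 2 and 3 therefore prove Theorems 1–3 also for this form of multiple kernel learning, with fixed weights that may depend on a known $\sigma$.

**The boundary case.** Applying Proposition 2(a) with exponents decreasing to $1/2$ gives $\mathsf P_1(n,1/2)=n^{o(1)}$. We do not determine the exact order at $s=1/2$.

## 5 Related work

**Adversarial training as regularization.** Radii that do not depend on the noise level were obtained for linear models by Ribeiro et al. (2023) and Xie and Huo (2024), and for kernels by Ribeiro et al. (2025). The square-root Lasso (Belloni et al., 2011) and its group version (Bunea et al., 2014) share this property. Proposition 1 is a comparison of the same kind. These works give guarantees for specified penalties, whereas Theorem 1 optimizes over all $D$-kernel penalties.

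**Blockwise shrinkage and multiple kernels.** Adaptation through geometrically growing blocks is classical (Donoho and Johnstone, 1995; Cavalier and Tsybakov, 2001). Our construction borrows this idea, and the sufficiency of order $\log n$ kernels is to be expected from it. What is new, to our knowledge, is their necessity and the exact trade-off for smaller $D$. Rates for multiple kernel learning (Koltchinskii and Yuan, 2010; Suzuki and Sugiyama, 2013) concern sparsity within a given dictionary of kernels.

**Discrepancy principles.** For $D=1$, $\theta^\circ$ is kernel ridge regression tuned by a smoothed discrepancy principle (Blanchard and Mathé, 2012; Celisse and Wahl, 2021). Stankewitz (2020) studied spectral truncation with known noise. He showed that residual weights $j^{-b}$ with $1/2<b<1$ give adaptation, while summable weights do not. Theorem 2 takes its weights from that work. Ridge regression differs from truncation because the same matrix both measures the residual and shapes the fit.

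**Lower bounds for convex estimators.** Bellec (2018) bounds the error of a given penalty from below through its noise barrier and its large signal bias. Steps 2 and 4 of Appendix C use related ideas. The concentration of the error in Step 1 follows Bellec and Tsybakov (2017). The final count is modeled on covering arguments for extended formulations (Yannakakis, 1991).

## 6 Conclusion and future work

The number of kernels determines how adaptive feature-perturbed training can be. For $s>1/2$, a few well-designed kernels reduce the loss to a small power of $n$, and only order $\log n$ kernels remove it. For $s<1/2$, one kernel is enough.

Our results assume fixed design, Gaussian noise and $R\le\sigma$, and the radius in Theorem 2 is calibrated to the Gaussian law. Radii selected from the responses are not subject to the lower bound. Random design, the case $s=1/2$ and the exact exponent in Theorem 3 remain open.

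## Appendix A: Proof of Proposition 1

Let $N(v)$ be the least value of $\sum_i\delta_i\|f_i\|_{\mathcal H_i}$ among tuples with fitted vector $v$. An infimal convolution of support functions is the support function of the intersection, so $n\mu_0N$ is the support function of $\mathcal C$. It is a norm on $V=\operatorname{range}\sum_iK_i$ and is infinite elsewhere.

In this appendix, signs and the norms $\|\cdot\|_1,\|\cdot\|_\infty$ refer to the sample coordinates. Put $\mu(v)=\|y-v\|_1/n$. Then $\hat\theta$ and $\theta^\circ$ minimize, respectively,
$$F(v)=\|y-v\|^2+2n\mu(v)N(v)+nN(v)^2,\qquad F^\circ(v)=\|y-v\|^2+2n\mu_0N(v).$$
Comparison with $v=0$ shows that both errors have norm at most $\|\theta\|+2\|\xi\|$. Also, $Z_0=\sqrt n\,\big|\|\xi\|_1/n-\mu_0\big|$ satisfies $\mathbb EZ_0^2\le1$.

**Part (a).** Write $\varepsilon=\|\hat\theta-\theta\|$, $r=y-\hat\theta$, $t=N(\hat\theta)$ and $\mu=\mu(\hat\theta)$. With probability at least $3/4$,
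$$\varepsilon^2\le20\,\mathbb E\varepsilon^2,\qquad\|\xi\|\le2\sqrt n,\qquad Z_0\le5,\qquad|\langle\xi,\theta\rangle|\le\sqrt n.$$
It suffices to prove $\|\Delta\|\lesssim1+\varepsilon$ on this event. This is immediate if $\varepsilon>\sqrt n/10$. Otherwise $\|\hat\theta\|_1\le n/5$ and $|\mu-\mu_0|\le(\varepsilon+5)/\sqrt n$, so $\mu\ge0.6$.

The optimality condition of (2) gives a vector $z$ with $\|z\|_\infty\le1$ and
$$r+tz\in n(\mu+t)\,\partial N(\hat\theta).$$
Taking the inner product with $\hat\theta$ yields $n(\mu+t)t\le\langle r,\hat\theta\rangle+nt/5$. Hence
$$0.4\,nt\le\langle r,\hat\theta\rangle\le\langle\xi,\theta\rangle+\varepsilon(\|\xi\|+\|\theta\|),$$
and so $\sqrt n\,t\lesssim1+\varepsilon$.

The vector $p=\mu_0(r+tz)/(\mu+t)$ belongs to $n\mu_0\,\partial N(\hat\theta)$, which means that $\hat\theta=(I-P_{\mathcal C})(\hat\theta+p)$. By nonexpansiveness,
$$\|\hat\theta-\theta^\circ\|\le\|p-r\|\lesssim(|\mu-\mu_0|+t)\|r\|+t\sqrt n\lesssim1+\varepsilon.$$

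**Part (b).** Put $X=\|\hat\theta-\theta^\circ\|$, $Y=\sqrt nN(\theta^\circ)$ and $Z=Z_0+\|\Delta\|$. We have
$$F-F^\circ=2nN(\mu-\mu_0)+nN^2\ge-n(\mu_0-\mu)_+^2.$$
Strong convexity of $F^\circ$ and $F(\hat\theta)\le F(\theta^\circ)$ give
$$X^2\le(F-F^\circ)(\theta^\circ)-(F-F^\circ)(\hat\theta)\le2YZ+Y^2+n\big(\mu_0-\mu(\hat\theta)\big)_+^2.$$
Let $z=\operatorname{sign}(\xi)$. Since $n\mu(\hat\theta)\ge\langle z,y-\hat\theta\rangle$ and $\hat\theta-\theta^\circ\in V$,
$$\sqrt n\,\big(\mu_0-\mu(\hat\theta)\big)_+\le Z+X\|P_Vz\|/\sqrt n.$$
Thus $X\lesssim Y+Z$ on the event $\|P_Vz\|^2\le n/4$.

The variable $\|P_Vz\|^2$ has mean at most $n/8$ and variance at most $n/4$, so this event fails with probability at most $16/n$. It is independent of $\|\xi\|$. Its complement therefore contributes $O(1)$ to $\mathbb E\|\hat\theta-\theta\|^2$.

Finally,
$$n\mu_0N(\theta^\circ)=\langle y-\theta^\circ,\theta^\circ\rangle\le|\langle\xi,\theta\rangle|+\|\Delta\|(\|\xi\|+\|\theta\|).$$
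The event $\|\xi\|>2\sqrt n$ has exponentially small probability, so $\mathbb EY^2\lesssim1+\mathbb E\|\Delta\|^2$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Smoothness above $1/2$

**Construction.** Set
$$\Lambda=2(h_1/h_0)^{\eta_D(s)},\qquad\rho=\Lambda^{1/\gamma}\ge2,\qquad k_i=\Lambda h_0\rho^i,\qquad b=\frac{4s+1}{2s+2}\in(1,2s).$$
These choices give
$$\rho^{b-1}=\Lambda^{1+1/(2s)},\qquad2s+1-2b=\gamma(2s+1),\qquad k_D\ge h_1\Lambda^{-1/(2s)}. \tag{4}$$
Among the indices $j\le h_1$, let $I_0=\{j\le k_0\}$ and $I_i=\{k_{i-1}<j\le k_i\}$. With $G=16b/(b-1)$, define for $i\ge1$
$$A_i=\sum_{j\in I_i}g_j^{-1}e_je_j^\top,\qquad g_j=Gk_{i-1}^{1-b}j^b.$$
Then $\sum_{j\in I_i}1/g_j\le1/16$.

Add $\epsilon^{-1}\sum_{j\in I_0}e_je_j^\top$ to $A_1$. As $\epsilon\to0$, the set $\mathcal C$ converges in Hausdorff distance to a product of $D$ ellipsoids, with $r_j=0$ on $I_0$ and no constraint on the remaining indices. Risks converge uniformly over bounded sets of $\theta$, so it suffices to treat this limit. The indices in $I_0$ contribute at most $k_0\le\Lambda h$ to its risk.

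**Removing exceptional noise.** By Gaussian concentration, $\sum_{j\in I_i}\xi_j^2/g_j>1/4$ with probability at most $e^{-k_{i-1}/2}$. Replace $\xi$ by zero on every band where this happens. The expected squared change in $\Delta$ is at most
$$C\sum_i\rho k_{i-1}e^{-k_{i-1}/4}\lesssim1,$$
because $\rho\le k_{i-1}^{1/\gamma}$.

Now fix a band with left endpoint $k$. On this band the projection of $y$ is $r_j=g_jy_j/(g_j+a)$ for a multiplier $a\ge0$. It satisfies $\sum r_j^2/g_j\le1$, with equality if $a>0$. Hence
$$\Delta_j=\frac{a\,\xi_j}{g_j+a}-\frac{g_j\theta_j}{g_j+a}, \tag{5}$$
and the triangle inequality gives
$$\Sigma:=\sum_{j\text{ in the band}}\frac{g_j\theta_j^2}{(g_j+a)^2}\le\frac94,\qquad\Sigma\ge\frac14\ \text{ if }a>0. \tag{6}$$

**The signal term in (5).** Let $J=h\Lambda^{-1/(2s)}$. The indices $j>J$ contribute at most $\sum_{j>J}\theta_j^2\le\Lambda h$. By (4), they include all indices outside $I_0,\dots,I_D$, where the estimate is zero.

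By (6), the indices $j\le J$ of one band contribute at most $\frac94\max g_j$, with the maximum taken over those indices. We have $g_j\le G\rho^{b-1}j$, and the bands grow geometrically. Their total contribution is therefore at most $C\rho^{b-1}J=C\Lambda h$.

**The noise term in (5).** The indices $j\le\Lambda h$ contribute at most $\Lambda h$ in expectation. A band with $k\ge h$ has $\Sigma\le h/(Gk)<1/4$, so $a=0$ there.

At most one band remains: one with $k<h$ that contains an index above $\Lambda h$. For it, $x=\Lambda h/k\le\rho$. Suppose $a>0$. Splitting (6) at $j=h$ and using $b<2s$ gives
$$\frac14\le\frac{Gh^{2s+1}k^{1-2s}}{a^2}+\frac h{4a}.$$
Since $k<h$, it follows that
$$a^2\lesssim h^{2s+1}k^{1-2s}=k^2(x/\Lambda)^{2s+1}\le k^2x^{2b}.$$
The last inequality uses (4) and $x^\gamma\le\Lambda$. This bound on $a$ is deterministic, so the expected remaining contribution is at most
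$$Ck^2x^{2b}\sum_{j>\Lambda h}k^{2b-2}j^{-2b}\lesssim\Lambda h.\qquad∎$$

### B.2 Smoothness below $1/2$

Let $b=\max(2s,3/4)<1$. All sums below are restricted to $j\le h_1$; the other indices contribute at most $h$ to the risk. Take
$$A_1=\Gamma^{-1}\sum_jj^{-b}e_je_j^\top,\qquad\Gamma=\sum_jj^{-b}.$$
Put $z_j(q)=j^b/(j^b+q^b)$. The projection of $y$ is $r_j=z_j(\hat q)y_j$, where $\hat q$ is the least $q\ge0$ such that
$$\Phi(q):=\sum_jj^{-b}z_j(q)^2y_j^2\le\Gamma.$$
Thus $\Delta_j=(1-z_j(\hat q))\xi_j-z_j(\hat q)\theta_j$.

**The noise term.** For $q\ge h$, the weight $j^{-b}z_j(q)^2$ is at most both $j^{-b}$ and $q^{-b}\min(1,j/h)^{2s}$. Hence $\operatorname{Var}\Phi(q)\lesssim q^{1-2b}$. For $4h\le q\le h_1$ we also have
$$\mathbb E\Phi(q)-\Gamma\le hq^{-b}-\tfrac34\sum_{j\le q}j^{-b}\le-\tfrac18q^{1-b}.$$
The $L^8$ and $L^2$ norms of a quadratic Gaussian polynomial are comparable, so $\mathbb P(\hat q>q)\lesssim q^{-4}$ in this range.

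The sum $\sum_j(1-z_j(q))^2\xi_j^2$ increases with $q$, and its $L^2$ norm is at most $C\min(q,h_1)$ for $q\ge1$. Split the range of $\hat q$ dyadically, starting from $4h$, and apply Cauchy–Schwarz. This bounds the expectation of the sum at $\hat q$ by $Ch$.

**The signal term.** The indices $j>h$ contribute at most $h$. If $\hat q\ge h$, so do the indices $j\le h$, because $z_j(\hat q)^2\le(j/h)^{2s}$. If $\hat q<h$, the constraint gives
$$h^{-b}\sum_{j\le h}r_j^2\le Y:=\Gamma-\sum_{j>h}j^{-b}z_j(h)^2y_j^2.$$
Here
$$\mathbb EY\le\sum_{j\le h}j^{-b}+2h^b\sum_{j>h}j^{-2b}\lesssim h^{1-b},\qquad\operatorname{Var}Y\lesssim h^{1-2b},$$
so $\mathbb EY_+\lesssim h^{1-b}$. Since $\Delta_j=\xi_j-r_j$, the total error on $j\le h$ contributes $O(h)$ in expectation on this event. ∎

## Appendix C: Proof of Proposition 3

We use two standard facts: $\mathbb P(\chi_j^2<j/4)\le e^{-j/4}$, and the same bound holds for noncentral $\chi_j^2$ by Anderson's inequality. Each symmetric matrix is given a fixed ordered eigenbasis.

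**Step 1: uniform control of the error.** The ball of radius $\tau_k(h)$ in $V_k$ has a $\sqrt h$-net of size $(3(h/k)^s)^k\le e^{Ch}$. Hence $\mathcal T_s(h)$ has such a net of size $e^{Ch}$ as well.

Apply Gaussian concentration around the median to $\|\Delta(\theta,\cdot)\|$. Take a union bound over the net and over $h=2^{-l}h_1\ge h_0$. Since $\Delta$ is 1-Lipschitz in $\theta$ and $\mathcal T_s(h)$ increases with $h$, there is $L=C\Lambda\ge1$ such that a standard Gaussian vector $\zeta$ satisfies, with probability at least $0.99$,
$$\|\Delta(\theta,\zeta)\|^2\le Lh\quad\text{for all }h\in[h_0,h_1],\ \theta\in\mathcal T_s(h),\qquad\|P_{V_k}\zeta\|^2\le Ck\quad\text{for all }k.$$
Call such a vector *good*.

**Step 2: the residual stabilizes along the signal.** Let $\zeta$ be good, let $h_0\le k\le h\le h_1$, and let $u\in V_k$ be a unit vector. Define
$$p_h=P_{\mathcal C}(\tau_k(h)u+\zeta),\qquad\omega_k(h)=\frac{Lh}{\tau_k(h)}=Lk^sh^{1/2-s}.$$
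Then $\|p_h-\zeta\|^2\le Lh$. Because $p_h$ is the nearest point of $\mathcal C$, every $p\in\mathcal C$ satisfies
$$\langle p-p_h,u\rangle\le\frac{\|p-\zeta\|^2}{2\tau_k(h)}.$$
In particular, $\langle p_{\min(2h,h_1)}-p_h,u\rangle\le\omega_k(h)$. These increments decrease geometrically because $s>1/2$. Summing them gives
$$\langle p-p_h,u\rangle\le C\omega_k(h)+\frac{\|p-\zeta\|^2}{2\tau_k(h_1)}\qquad\text{for all }p\in\mathcal C. \tag{7}$$

**Step 3: scales and noise.** Let $C_0,C_1,C_2$ be large constants. None of the implicit constants in Steps 3–7 depends on $C_1$ or $C_2$. Put
$$j_0=\lceil C_0DLh_0\rceil,\qquad\rho=\lceil C_1L^{1/\gamma}\rceil,\qquad k_m=4Dj_0\rho^m\quad(0\le m\le D).$$
We will derive a contradiction from
$$k_DL^{1/(2s)}\le h_2:=h_1\,(C_2D^4)^{-2/(2s-1)}. \tag{8}$$
This proves the proposition. Indeed, the failure of (8) gives $h_1/h_0\le C^DL^{1/\eta_D(s)}$, and $D\eta_D(s)<1$.

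Assume (8) and write $W=L^{(2s+1)/(4s)}$. For each $k=k_m$,
$$D^4\omega_k(h_1)\le\omega_k(h_2)\le\omega_k(kL^{1/(2s)})=W\sqrt k,\qquad\tau_k(h_1)\ge C_2D^4\sqrt{Lh_1}. \tag{9}$$

Let $q=\lfloor64Lh_1\rfloor$. Split $A_i=H_i+T_i$, where $H_i$ retains the top $\min(q,n)$ eigendirections. Then $\|T_i\|\le\lambda_q(H_i)$. Let $Q$ be the orthogonal projector onto $V_{h_1}+\sum_i\operatorname{range}H_i$. Its rank is at most $65DLh_1$.

Let $\xi'=(I-Q)\xi+Qg$, where $g$ is an independent standard Gaussian vector. By Markov's inequality, the chi-square bound and Fubini's theorem, we can fix a good $\xi$ with the following properties.

1. $\|Q\xi\|^2\lesssim DLh_1$, and $\|QT_i\xi\|^2\lesssim D^2Lh_1\|T_i\|^2$ for every $i$.
2. For every $i$ and $j_0\le j\le n$, the projection of $\xi$ on the top $j$ eigenvectors of $A_i$ has squared norm at least $j/4$.
3. With probability at least $1/2$ over $g$, the vector $\xi'$ is good and $\|\xi'-\xi\|^2\lesssim DLh_1$.

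**Step 4: one test signal per scale.** Let $r_*=P_{\mathcal C}(\xi)$ and $S_i^*=r_*^\top H_ir_*$. We have $\|r_*-\xi\|^2\le Lh_0\le j_0/64$. So property 2 holds for $r_*$ with $j/16$ in place of $j/4$. Summation by parts gives
$$j_0\lambda_{j_0}(H_i)+\sum_{j>j_0}\lambda_j(H_i)\le16S_i^*. \tag{10}$$

We define unit vectors $u_m$ and matrices $B_m$ successively for $m=0,\dots,D$. Let $U_m$ be the subspace of $V_{k_m}$ orthogonal to

- the top $j_0$ eigenvectors of every $A_i$, and
- the top $\lfloor k_m8^{l-m}\rfloor$ eigenvectors of $B_l$, for every $l<m$.

Its dimension is at least $k_m(1-\frac14-\frac17)\ge k_m/2$.

Let $z$ be standard Gaussian on $U_m$. By (10), $z^\top H_iz$ has mean at most $16S_i^*$ and variance at most $2(16S_i^*)^2/j_0$. With positive probability, therefore, $z^\top H_iz\le32S_i^*$ for all $i$ and $\|z\|^2\ge k_m/8$. Normalizing such a $z$ gives a unit vector $u_m\in U_m$ with
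$$u_m^\top H_iu_m\le256\,S_i^*/k_m\qquad\text{for all }i. \tag{11}$$

Set $t_m=\tau_{k_m}(h_1)$ and $r_m=P_{\mathcal C}(t_mu_m+\xi)$, so that $\|r_m-\xi\|^2\le Lh_1$. The origin is strictly feasible for $\mathcal C$. Hence there are Lagrange multipliers $a_{im}\ge0$ such that $M_m=\sum_ia_{im}A_i$ satisfies
$$M_mr_m=t_mu_m+\xi-r_m,\qquad p^\top M_mp\le r_m^\top M_mr_m\quad\text{for all }p\in\mathcal C. \tag{12}$$
Define $\beta_{im}=a_{im}/t_m$ and $B_m=\sum_i\beta_{im}H_i$.

**Step 5: each $B_m$ is weak at higher frequencies.** The matrices $B_m$ do not depend on $g$, and their ranges lie in that of $Q$. By property 3 and the noncentral chi-square bound, we can fix a good $\xi'$ with $\|\xi'-\xi\|^2\lesssim DLh_1$ and one further property. For all $m$ and $j_0\le j\le\operatorname{rank}B_m$, the projection of $\xi'-\xi$ on the top $j$ eigenvectors of $B_m$ has squared norm at least $j/4$.

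Fix $m$ and drop it from the notation. By (12), every $p\in\mathcal C$ satisfies
$$(p-r)^\top M(p-r)\le2t\langle r-p,u\rangle+2\langle r-p,\xi-r\rangle. \tag{13}$$
Take an integer $j$ with $64Lk\le j\le q$, and set $h=j/(64L)$. Let
$$p=P_{\mathcal C}(\tau_k(h)u+\xi),\qquad p'=P_{\mathcal C}(\tau_k(h)u+\xi').$$
These points are within $\sqrt j/8$ of $\xi$ and $\xi'$, respectively. If $\lambda_j(B)>0$, the projection of $p-p'$ on the top $j$ eigenvectors of $B$ thus has squared norm at least $j/16$.

Apply (13) to both $p$ and $p'$. Bound $\langle r-p,u\rangle$ and $\langle r-p',u\rangle$ by (7), with $\zeta=\xi$ and $\zeta=\xi'$ respectively. All points involved are within $C\sqrt{DLh_1}$ of one another, and $Lh_1/t=\omega_k(h_1)$. We obtain
$$\frac{j\lambda_j(B)}{16}\le\frac{(p-p')^\top M(p-p')}t\lesssim\omega_k(h)+D\omega_k(h_1). \tag{14}$$

This has two consequences. First, $j=q$ gives $t\lambda_q(B)\lesssim D$. Since $a_iH_i\preceq tB$ for each $i$,
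$$\sum_ia_i\|T_i\|\lesssim D^2. \tag{15}$$
Second, for $64Lk\le j\le k_D$, (9) absorbs the last term of (14), so
$$\lambda_j(B)\lesssim L^{s+1/2}k^sj^{-s-1/2}.$$
For $l<m$, apply this to $B_l$ with $j=\lfloor k_m8^{l-m}\rfloor+1$. This index is admissible because $\rho\ge512L$. By the definition of $U_m$,
$$u_m^\top B_lu_m\le C^{m-l}L^{s+1/2}k_l^sk_m^{-s-1/2}. \tag{16}$$

**Step 6: each $B_m$ fits its own signal.** Again drop $m$, and let $T=\sum_ia_iT_i$, so that $M=tB+T$. Property 1 and (15) give
$$\|QTv\|\lesssim D^3\sqrt{Lh_1}\qquad\text{whenever }\|v-\xi\|^2\lesssim DLh_1. \tag{17}$$
Since $Qu=u$, it follows from (12), (17) and (9) that, for $C_2$ large,
$$u^\top Br=1+\frac{\langle u,\xi-r\rangle-\langle u,QTr\rangle}t\ge\frac12. \tag{18}$$

Next let $p\in\mathcal C$ satisfy $\|p-\xi\|^2\le Lh_1$, and put $\tilde p=(I-Q)p$. Both $\|Qp\|^2$ and $\|\tilde p-\xi\|^2$ are at most $CDLh_1$. Since $B\tilde p=0$ and $T\succeq0$,
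$$p^\top Mp-\tilde p^\top M\tilde p\ge t\,p^\top Bp+2\langle Qp,T\tilde p\rangle.$$
On the other hand, (12), convexity and $\langle\tilde p,u\rangle=0$ give
$$p^\top Mp-\tilde p^\top M\tilde p\le2\langle r-\tilde p,Mr\rangle=2t\langle r,u\rangle+2\langle r-\tilde p,\xi-r\rangle.$$
Together with (17), these inequalities yield $p^\top Bp\le2\langle r,u\rangle+CD^4\omega_k(h_1)$.

Finally, (7) with $\zeta=\xi$ and $h=kL^{1/(2s)}$ shows that
$$\langle r,u\rangle\le\|P_{V_k}\xi\|+\sqrt{Lh}+C\omega_k(h)\lesssim W\sqrt k.$$
Using (9) and restoring the index, we conclude that
$$p^\top B_mp\lesssim W\sqrt{k_m}\qquad\text{for }p\in\{r_*,r_0,\dots,r_D\}. \tag{19}$$

**Step 7: each scale needs a new kernel.** Define
$$x_{im}=u_m^\top H_iu_m,\qquad S_{im}=S_i^*+r_m^\top H_ir_m,\qquad w_{im}=\beta_{im}\sqrt{x_{im}S_{im}}.$$
From (18) with Cauchy–Schwarz, from (11), and from (19), respectively,
$$\sum_iw_{im}\ge\frac12,\qquad w_{im}\le\frac{16\beta_{im}S_{im}}{\sqrt{k_m}},\qquad\sum_i\beta_{im}S_{il}\lesssim W\sqrt{k_m}\quad\text{for all }l. \tag{20}$$
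For a large constant $C_3$, let
$$\mathcal I_m=\big\{i:\ S_{il}\le C_3\,4^{m-l}W^2k_m\,x_{im}\ \text{ for every }l\le m\big\}.$$
An index $i$ that violates this condition at $l$ satisfies
$$w_{im}\le\frac{2^{l-m}\beta_{im}\sqrt{S_{il}S_{im}}}{\sqrt{C_3}\,W\sqrt{k_m}}.$$
By the last bound in (20), the sum of these terms over $i$ and $l\le m$ is at most $C/\sqrt{C_3}$. We can therefore fix $C_3$ so that
$$\sum_{i\in\mathcal I_m}w_{im}\ge\frac14\qquad\text{for every }m. \tag{21}$$

Now let $l<m$ and $d=m-l$. By (20), the definition of $\mathcal I_m$ and (16),
$$\sum_{i\in\mathcal I_m}w_{il}\le\frac{16\,C_3\,4^dW^2k_m}{\sqrt{k_l}}\;u_m^\top B_lu_m\le C^d\,W^2L^{s+1/2}\rho^{-d(s-1/2)}.$$
The definition of $\gamma$ gives $W^2L^{s+1/2}=L^{(s-1/2)/\gamma}$. Since $\rho\ge C_1L^{1/\gamma}$, the right-hand side is at most $10^{-d}$ once $C_1$ is large.

As $\sum_{d\ge1}10^{-d}<1/4$, inequality (21) shows that each $\mathcal I_l$ contains an index outside $\bigcup_{m>l}\mathcal I_m$. Choosing one such index for each $l=0,\dots,D$ gives $D+1$ distinct elements of $\{1,\dots,D\}$. This contradiction refutes (8). ∎
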